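\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Over-the-Air Federated Learning with Unbiased Power-Triggered Stopping at Optimal Computation Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the proposal of Yang, Qiu, Liu and Yener that a client in over-the-air federated learning (OTA-FL) meet its instantaneous power constraint by choosing its number of local steps. That number then depends on the gradient noise, and we give a convex example on which the greedy choice diverges. We show that the defect can be removed by changing only the time at which the client stops. Let i.i.d.\ gradients have mean of norm at most $a$, variance at most $\sigma^2$ and noise of norm at most $B$. We construct a stopping rule whose ordinary sample mean always has norm at most $a+\delta$ and is \emph{exactly} unbiased. It takes $\mc O(1+\sigma^2/\delta^2+B/\delta)$ steps on average in every dimension. We prove a matching lower bound for all stopping rules, and for all other local procedures that keep the variance of a mini-batch, even if a small bias is allowed. Applied to local SGD, the rule gives an $\mc O(1/\sqrt{mT})$ non-convex convergence rate with $m$ clients and $T$ rounds, and never violates the power constraint.
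\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL) \cite{mcmahan}, clients train a common model by sending local updates to a server. Over-the-air FL (OTA-FL) lets them transmit simultaneously, so that the wireless channel computes the sum. Amplifying the updates suppresses the channel noise, but every amplified update has to fit within its sender's power limit.

Yang, Qiu, Liu and Yener \cite{yang} proposed to ease this conflict with computation. In their algorithm, ACPC-OTA-FL, a client sends the average of its $\tau$ local stochastic gradients, and selects $\tau$, for instance greedily, so that this average meets the power constraint. The attraction is that the amplification can be tuned to the mean gradient instead of the largest possible stochastic gradient.

However, a step count that reacts to the power constraint also reacts to the gradient noise, and an average taken at such a time is in general biased. The analysis in \cite{yang} treats $\tau$ as fixed before sampling. A count fixed in this way is unbiased, but it guarantees no reduction in peak power. This leaves the following question: \emph{can the choice of $\tau$ alone enforce the power constraint without bias, and how many local steps does this take?}

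We answer both parts. Let $a$, $\sigma^2$ and $B$ bound the norm of the mean gradient, the variance and the norm of the noise. Suppose that the power limit permits averages of norm $a+\delta$, and define
\begin{equation}\label{eq:Nstar}
N_\star=1+\frac{\sigma^2}{\delta^2}+\frac{B}{\delta}.
\end{equation}
Our contributions are the following.

\begin{list}{\labelitemi}{\leftmargin=1em \itemindent=0em \itemsep=.2em}
\item Every stopping rule with small bias needs $\Omega(N_\star)$ expected steps. So does every other local procedure with small bias whose variance is comparable to that of a mini-batch of equal cost (Theorem~\ref{thm:lb}).

\item With greedy stopping, ACPC-OTA-FL can diverge on a scalar convex problem that satisfies Assumptions 1--3 of \cite{yang} (Example~\ref{ex:greedy}). Thus \cite[Theorem~2]{yang} does not extend to step counts triggered by the power constraint.

\item There is a stopping rule with $\mc O(N_\star)$ expected steps that \textbf{always meets the power constraint and has zero bias} on i.i.d.\ gradients (Theorem~\ref{thm:rule}). It does not clip, discard or reweight any gradient. Along local SGD it needs no extra gradient evaluations, and it restores the $\mc O(1/\sqrt{mT})$ rate (Theorem~\ref{thm:conv}).
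\end{list}

\section{Related Work}\label{sec:related}

Power control for OTA-FL often scales updates to meet an average power constraint \cite{sery}. Convergence lower bounds under such a constraint appear in \cite{jha}. A hard norm constraint is usually met by clipping, which biases SGD \cite{koloskova}. A larger batch makes this bias small, but the batch must then grow with the desired accuracy. Other remedies carry the clipped part over to later rounds \cite{uclip}, or use random precoding to debias the clipping of signal peaks \cite{airgc}. Dividing an update by its step count comes from FedNova \cite{fednova}, and \cite{xiao} treats the number of local epochs as an optimal stopping problem.

The bias of a stopped sample mean is a classical subject \cite{whitehead,shin}. In an exponential family it equals the derivative of $\E[1/\tau]$ in the natural parameter. This known identity suggested our design, which holds $\E[1/\tau]$ constant.

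The closest constructions are Bernoulli factories, which turn coins of unknown bias into exactly unbiased bounded outputs \cite{keane,nacu}. Huber \cite{huber} found the optimal order of cost for linear functions. Recent work treats data-independent sample sizes \cite{koskela} and polytopes \cite{paesleme}. These methods are free to design their output. Here the output is prescribed to be the mean of all samples drawn, and only the stopping time is free. To our knowledge, neither the existence nor the cost of such a rule was known. We borrow doubling checkpoints and hypergeometric averaging from Nacu and Peres \cite{nacu}; see also \cite{latuszynski}. One step of our lower bound quantifies the rare-outlier coupling of Jacob and Thiery \cite{jacob}.

\section{System Model}\label{sec:model}

We describe the learning model in Section~\ref{subsec:fl} and the channel in Section~\ref{subsec:channel}. Both follow \cite{yang}, without fading.

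\subsection{Over-the-Air Federated Learning Model}\label{subsec:fl}

A server and $m$ clients minimize $F=\sum_i\alpha_iF_i$ over $\mathbb R^d$, where $\alpha_i>0$, $\sum_i\alpha_i=1$ and $F\ge F_\star>-\infty$. In round $t$, client $i$ starts at $\x^i_{t,0}=\x_t$ and computes
\begin{equation}\label{eq:sgd}
\g_j=\nabla F_i(\x^i_{t,j-1},\xi_j),\qquad \x^i_{t,j}=\x^i_{t,j-1}-\eta\g_j
\end{equation}
for $j=1,\dots,\tau$. The $\xi_j$ are i.i.d.\ local samples, drawn independently across clients and rounds. The client's message is $\Y^i_t=\tau^{-1}\sum_{j\le\tau}\g_j$.

\subsection{Communication Model}\label{subsec:channel}

The downlink is noiseless. For a scaling factor $\beta$, client $i$ transmits
\[
\z^i_t=\frac{\beta\alpha_i}{\tau}(\x^i_{t,\tau}-\x_t)=-\beta\alpha_i\eta\Y^i_t .
\]
The server receives $\sum_i\z^i_t+\w_t$, with independent noise $\w_t\sim\mc N(\mathbf 0,\sigma_c^2\mathbf I_d)$, and sets
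\begin{equation}\label{eq:server}
\x_{t+1}=\x_t-\eta\sum_i\alpha_i\Y^i_t+\w_t/\beta .
\end{equation}
The power constraint $\|\z^i_t\|^2\le P_i$ is equivalent to
\begin{equation}\label{eq:radius}
\|\Y^i_t\|\le r_i\triangleq\frac{\sqrt{P_i}}{\beta\alpha_i\eta}.
\end{equation}
A smaller radius allows a larger $\beta$ and hence less channel noise. When discussing one client in one round, we drop $i$ and $t$.

\section{Impacts of the Power Constraint on Local Computation}\label{sec:impact}

Section~\ref{subsec:lb} bounds the computation needed to satisfy \eqref{eq:radius} with small bias. Section~\ref{subsec:greedy} shows what can happen when the bias is ignored.

\subsection{Impact on the Number of Local Steps}\label{subsec:lb}

Fix $0<a<r$ and $0<\sigma\le B$, and put $\delta=r-a$. Let $\mc P$ be the set of laws of a vector $\g\in\mathbb R^d$, with mean $\bmu$, such that
\[
\|\bmu\|\le a,\quad \E\|\g-\bmu\|^2\le\sigma^2,\quad \|\g-\bmu\|\le B\ \text{a.s.}
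\]
A \emph{local procedure} reads i.i.d.\ samples $\g_1,\g_2,\dots$ from an unknown law in $\mc P$. It may use private randomness. At a stopping time $\tau\ge1$ it outputs any function $\Y$ of what it has seen. It is a \emph{stopping rule} if $\Y=\tau^{-1}\sum_{j\le\tau}\g_j$. For the linear loss $\langle\xi,\x\rangle$, gradients are i.i.d.\ wherever they are evaluated, so lower bounds in this model also apply to local SGD.

A stopping rule whose $\tau$ is bounded, or independent of the samples, needs $r\ge a+B$. Indeed, some law in $\mc P$ has an atom of norm $a+B$, and with positive probability all $\tau$ samples equal that atom. Any saving in peak power therefore requires data-dependent stopping.

\begin{theorem}[Lower Bound on Local Computation]\label{thm:lb}
There are absolute constants $c,C>0$ with the following property in every dimension. Suppose that, for every law in $\mc P$, a local procedure satisfies $\|\Y\|\le r$ a.s., $\E\tau\le N$, and
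\[
\|\E\Y-\bmu\|\le\varepsilon_0\triangleq\tfrac1{16}\min\{a,\delta,\sigma^2/B\}.
\]
\begin{enumerate}
\item[(a)] In all cases, $N\ge c\,(\delta/r)N_\star$.
\item[(b)] If the procedure is a stopping rule, then $N\ge cN_\star$.
\item[(c)] If $\E\|\Y-\bmu\|^2\le K\sigma^2/N$ for every law in $\mc P$, where $K\ge1$, then $N\ge e^{-CK}N_\star$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
In one dimension the slack $r-Y$ is nonnegative. Lowering the mean from $a$ to $a-s$, with $s\ge6\delta$, multiplies its expectation several times. Much of the slack must therefore come from runs with a large likelihood ratio, and these runs are long. For a sample mean they have constant probability, which gives the term $\sigma^2/\delta^2$ in (b). For a general procedure, every dyadic value of $s$ adds a constant multiple of $\sigma^2$ to the product of cost and mean squared error. This gives the same term in (c). Rare outliers give the term $B/\delta$. The full proof is in Section~\ref{sec:proof}.
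\end{proof}

Letting $B\to\infty$ in (a) shows that second-moment bounds alone, as assumed in \cite{yang}, admit no exactly unbiased procedure of bounded expected cost at any finite power.

\subsection{Impact of Greedy Stopping}\label{subsec:greedy}

\begin{ex}[Divergence under Greedy Stopping]\label{ex:greedy}
{\em Let $d=1$, $\alpha_i=1/m$, $P_i=P$ and $x_0=-2$. All clients have the same convex objective, with
\[
F'(x)=\tfrac14\max\{-1,\min\{1,x\}\}.
\]
The stochastic gradient is $F'(x)+\xi$, where $\xi$ is uniform on the list $(1,1,1,1,-4)$. Its second moment is at most $G^2$ for $G=5/2$. Take the scaling $\beta=m\sqrt P/(\eta G)$ suggested in \cite{yang}, so that $r=5/2$. Let each client stop at the first $\tau\ge1$ for which \eqref{eq:radius} holds.

Put $V=G^2(1+\sigma_c^2/P)$. For all $m$ and all $0<\eta\le1/(5V)$,
\[
\inf_{t\ge0}\E|F'(x_t)|^2\ge\tfrac1{32},\qquad F(x_t)\to\infty\ \text{a.s.}
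\]
Meanwhile $\E\tau^2$ is bounded by an absolute constant. Hence the expected right-hand side of \cite[Theorem~2]{yang} tends to zero for $\eta=T^{-1/2}$.}\qed
\end{ex}

Smaller learning rates and more clients do not help in this example. We next replace the stopping rule.

\section{Algorithm Design}\label{sec:alg}

Fix an integer $n\ge256\sigma^2/\delta^2+B/\delta$ and put $\nu=2^{13}n$. The client divides its local steps into \emph{segments}. For each segment it draws a fresh $U$ uniformly from $[\frac12,\frac34]$, and tracks the sum $\bS_\ell$ of the first $\ell$ gradients of that segment. The segment ends with an \emph{alarm} at the first $\ell\le n$ such that
\begin{equation}\label{eq:alarm}
\|\bS_\ell\|>a\ell+Un\delta .
\end{equation}
If there is no such $\ell$, the segment is \emph{quiet} and has length $n$. Let $\ell_1,\ell_2,\dots$ be the lengths of the alarm segments, in order.

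Checkpoint $k\ge0$ occurs after $J_k=2^{13+k}$ segments. Set
\[
f_k=\frac{1+3(4/5)^k}{64},\qquad \lambda_k=\frac{15}{16\cdot2^k\nu}.
\]
An alarm count $s$ is \emph{admissible at $k$} if $s\le f_kJ_k$. With $s$ alarms, the number of steps taken by checkpoint $k$ is
\[
\tau_k(s)=n(J_k-s)+\ell_1+\dots+\ell_s .
\]
We define two tables, $A_k(s)$ and $H_k(s)$, recursively. Let $\hat A_0\equiv1$ and $\hat H_0\equiv\lambda_0$. For $k\ge1$ let
\begin{equation}\label{eq:hat}
\hat A_k(s)=\sum_{s'}\frac{\binom{J_{k-1}}{s'}\binom{J_{k-1}}{s-s'}}{\binom{J_k}{s}}A_{k-1}(s'),
\end{equation}
and obtain $\hat H_k$ from $H_{k-1}$ in the same way. For inadmissible $s$, let $A_k(s)=\hat A_k(s)$ and $H_k(s)=\hat H_k(s)$. For admissible $s$, let
\begin{equation}\label{eq:table}
\begin{aligned}
A_k(s)&=\frac{\hat A_k(s)-\tau_k(s)\hat H_k(s)}{1-\tau_k(s)\lambda_{k+1}},\\
H_k(s)&=\lambda_{k+1}A_k(s).
\end{aligned}
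\end{equation}
Entries at $s$ involve only $\ell_1,\dots,\ell_s$, so a client that has seen $s$ alarms can compute them. Lemma~\ref{lem:table} shows that the stopping probability in Algorithm~\ref{alg:rule} is well defined.

\begin{algorithm}[t]
\caption{Unbiased Stopping at One Client in One Round}\label{alg:rule}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Continue \eqref{eq:sgd} until $J_k$ segments are complete. Let $s_k$ be the number of alarms so far.
\IF{$s_k\le f_kJ_k$}
\STATE With probability $1-A_k(s_k)/\hat A_k(s_k)$, stop and send the average $\Y$ of all gradients of this round.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For i.i.d.\ gradients, $A_k$ is a conditional probability of not having stopped. The table $H_k$ records how much of the target $\E[1/\tau]=\lambda_0$ remains to be collected. A run with many early alarms cannot stop, and so contributes too little to $\E[1/\tau]$. Runs with the same alarms spread more evenly make up the difference by stopping slightly more often.

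For local SGD we use the following assumptions.

\begin{assum}[Smooth Sample Losses]\label{a:smooth}
Each map $\x\mapsto\nabla F_i(\x,\xi)$ is $L$-Lipschitz.
\end{assum}

\begin{assum}[Bounded Gradient and Noise]\label{a:noise}
For all $i$ and $\x$, the law of $\nabla F_i(\x,\xi)$ belongs to $\mc P$ and has mean $\nabla F_i(\x)$. We write $\bar G=a+B$.
\end{assum}

These are stronger than the assumptions of \cite{yang}, but Example~\ref{ex:greedy} satisfies them with $a=1/4$, $\sigma=2$ and $B=4$.

\begin{theorem}[Unbiased Stopping]\label{thm:rule}
Run Algorithm~\ref{alg:rule} either on i.i.d.\ gradients with law in $\mc P$, or on local SGD under Assumptions~\ref{a:smooth}--\ref{a:noise}.
\begin{enumerate}
\item[(a)] In both cases, $\|\Y\|\le r$ a.s., $\E\tau\le\frac32\nu$ and $\E\tau^2\le8\nu^2$. The overhead is $\mc O(d)$ arithmetic operations per step and $\mc O(1)$ expected operations per round for the tables.
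\item[(b)] For i.i.d.\ gradients,
\[
\E\Y=\bmu,\qquad \E\|\Y-\bmu\|^2\le2\sigma^2/\nu .
\]
\item[(c)] For local SGD started at $\x$, with $\bmu=\nabla F_i(\x)$,
\begin{align*}
\|\E\Y-\bmu\|&\le66L\eta\bar G\nu^2r/\delta,\\
\E\|\Y-\bmu\|^2&\le4\sigma^2/\nu+16L^2\eta^2\bar G^2\nu^2 .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Few alarms imply \eqref{eq:radius} by the triangle inequality. Because $f_k$ decreases, an admissible count rarely arises from an inadmissible one. This keeps the numerator in \eqref{eq:table} positive. Let $\M_k$ be the noise accumulated by checkpoint $k$. The bias contributed by stopping there is $\E[H_{k-1}\M_{k-1}]-\E[H_k\M_k]$, and these terms telescope to zero. The random threshold in \eqref{eq:alarm} lets us couple local SGD to an i.i.d.\ run. See Section~\ref{sec:proof}.
\end{proof}

The smallest permitted $n$ gives $\nu=\mc O(N_\star)$. Theorem~\ref{thm:rule} thus matches Theorem~\ref{thm:lb}(b), and also Theorem~\ref{thm:lb}(c) with $K=3$. In both classes of procedures \emph{the optimal cost is $\Theta(N_\star)$ for every bias tolerance in $[0,\varepsilon_0]$}.

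\begin{theorem}[Convergence Rate]\label{thm:conv}
Let Assumptions~\ref{a:smooth}--\ref{a:noise} hold, let $\eta\le1/L$, and suppose $\delta_i=r_i-a>0$ for all $i$. Let client $i$ run Algorithm~\ref{alg:rule} with margin $\delta_i$ and a corresponding $\nu_i$. Then all power constraints hold a.s., and
\begin{multline*}
\frac1T\sum_{t<T}\E\|\nabla F(\x_t)\|^2\le
\underbrace{\frac{2(F(\x_0)-F_\star)}{\eta T}}_{\text{optimization}}
+\underbrace{4L\eta\sigma^2\sum_i\frac{\alpha_i^2}{\nu_i}}_{\text{statistical}}\\
+\underbrace{4400L^2\eta^2\bar G^2\sum_i\frac{\alpha_ir_i^2\nu_i^4}{\delta_i^2}}_{\text{local update}}
+\underbrace{\frac{Ld\sigma_c^2}{\eta\beta^2}}_{\text{channel noise}} .
\end{multline*}
\end{theorem}

\begin{corollary}[Rate under a Computation Budget]\label{cor:rate}
Let $\alpha_i=1/m$, $P_i=P$, $N\ge2^{15}$ and $\eta=\sqrt{m/T}\le1/L$. With at most $N$ expected steps per client and round, one can use
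\[
r=a+\mc O\big(\sigma/\sqrt N+B/N\big).
\]
The bound of Theorem~\ref{thm:conv} is then
\[
\mc O\bigg(\frac{F(\x_0)-F_\star+\frac{L\sigma^2}{N}+\frac{Ld\sigma_c^2r^2}{mP}}{\sqrt{mT}}\bigg)+\mc O\Big(\frac mT\Big),
\]
where only the last constant depends on $L,a,\sigma,B,N$.
\end{corollary}

A fixed step count forces $(a+B)^2$ in place of $r^2$ in the channel noise term. Adaptive computation therefore does provide the benefit envisaged in \cite{yang}, and the gain can be an arbitrarily large factor. By Theorem~\ref{thm:lb}(b), no stopping rule with bias at most $\varepsilon_0$ improves the margin $r-a$ by more than a constant factor.

\section{Conclusion}\label{sec:conclusion}

We determined, up to constants, how many local steps a client needs to meet an instantaneous power constraint by stopping alone, without bias. Greedy stopping can diverge, while a rule that holds $\E[1/\tau]$ constant is exactly unbiased at the optimal cost.

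The results are theoretical. The constants in Algorithm~\ref{alg:rule} are too large for practical use, and our local update term grows faster with the number of steps than its fixed-step counterpart. The lower bounds concern a single round, and do not cover clients that cancel bias across rounds using memory.

\onecolumn
\allowdisplaybreaks
\section{Proof}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

All laws below are supported on the first coordinate axis, and we treat the samples as scalars $g_j$. Let $y$ be the first coordinate of $\Y$, and let $D=r-y\in[0,2r]$. Note that $N\ge1$.

\medskip\noindent\textbf{Step 1: two-point laws.}
For $0\le s\le\min\{a,\sigma/4\}$, let $\PP_s$ give the values $a\mp\sigma/2$ the probabilities $\frac12\pm s/\sigma$. This law has mean $a-s$ and lies in $\mc P$. Put $W_j=\sum_{l\le j}(a-g_l)$ and, for $s>0$, $h_s=\sigma^2/(4s)\ge\sigma$. The likelihood ratio of $\PP_s$ to $\PP_0$ after $j$ samples is
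\begin{equation}\label{eq:lr}
\Lambda_j=\prod_{l\le j}\Big(1+\frac{a-g_l}{h_s}\Big)\le e^{W_j/h_s}.
\end{equation}
Take $s=\min\{a,\delta,\sigma/4\}$. Since $\sigma^2/B\le\sigma$, we have $\varepsilon_0\le s/4$. Hence $\E_sD-\E_0D\ge s/2$ and $\E_sD+\E_0D\le4\delta$. Squared Hellinger distance is at most relative entropy, so \eqref{eq:lr} and Wald's identity give
\[
\E_0(\sqrt{\Lambda_\tau}-1)^2\le\E_s\log\Lambda_\tau\le\E_sW_\tau/h_s\le4s^2N/\sigma^2 .
\]
By the Cauchy--Schwarz inequality and $D^2\le2rD$,
\[
\frac{s^2}4\le\big(\E_0[D(\Lambda_\tau-1)]\big)^2\le\frac{4s^2N}{\sigma^2}\cdot2(\E_sD^2+\E_0D^2)\le\frac{64s^2Nr\delta}{\sigma^2}.
\]
Thus $N\ge\sigma^2/(256r\delta)$.

\medskip\noindent\textbf{Step 2: rare outliers, and part (a).}
Let $u=a-\min\{a,\delta\}$, and write $\E_\circ$ for expectation when all samples equal $u$. Consider also the law that equals $u+b$ with probability $p$ and $u$ otherwise. It lies in $\mc P$ if
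\begin{equation}\label{eq:member}
0<b\le B,\qquad p\le1,\qquad pb\le\min\{a,\delta\},\qquad pb^2\le\sigma^2 .
\end{equation}
Run the procedure on both laws with the same private randomness. The outputs agree unless an outlier occurs within the $\tau$ steps of the constant run. Given the constant run, this has probability at most $\min\{1,p\tau\}$, and it raises $y$ by at most $D$. Therefore
\begin{equation}\label{eq:outlier}
pb-2\varepsilon_0\le\E_\circ\big[D\min\{1,p\tau\}\big].
\end{equation}
The choice $b=B$, $p=16\varepsilon_0/B$ satisfies \eqref{eq:member} and gives $B/2\le\E_\circ[D\tau]$. Hence $N\ge B/(4r)$, which with Step~1 and $N\ge1$ proves (a). For a stopping rule, the constant run has $D=r-u\le2\delta$, so
\begin{equation}\label{eq:Bdelta}
N\ge B/(4\delta).
\end{equation}

\medskip\noindent\textbf{Step 3: an inequality at each scale.}
Suppose $6\delta\le s\le\min\{a,\sigma/4\}$, and let $\mc E_s=\{W_\tau>h_s\}$. By \eqref{eq:lr},
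\[
\E_s[D\one_{\mc E_s^c}]\le e\,\E_0D\le\tfrac{17}{16}e\delta\le3\delta\le s/2 .
\]
Also $\E_sD\ge\delta+s-\varepsilon_0\ge s$. So $\E_s[D\one_{\mc E_s}]\ge s/2$, and Cauchy--Schwarz gives $\PP_s(\mc E_s)\ge s^2/(4\E_s[D^2\one_{\mc E_s}])$.

Let $W^*=\max_{0\le j\le\tau}W_j$. When $W$ first exceeds $h_s$, it is at most $h_s+\sigma/2\le\frac32h_s$, and the likelihood ratio is at most $e^{3/2}<5$. Changing measure at that time gives $\PP_s(\mc E_s)\le\PP_s(W^*>h_s)\le5\PP_0(W^*>h_s)$. Under $\PP_0$, the walk $W$ is a martingale with steps $\pm\sigma/2$, so Doob's $L^2$ inequality applies. We obtain
\begin{equation}\label{eq:scale}
h_s^2\,\PP_0(W^*>h_s)\ge\frac{\sigma^4}{320\,\E_s[D^2\one_{\mc E_s}]},\qquad\qquad \E_0(W^*)^2\le\sigma^2N .
\end{equation}

\medskip\noindent\textbf{Step 4: part (b).}
By \eqref{eq:Bdelta}, it remains to show $N=\Omega(\sigma^2/\delta^2)$. If $6\delta>a$, this follows from (a). If $6\delta>\sigma/4$, it follows from $N\ge1$. Otherwise take $s=6\delta$.

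For $z\ge4s$ put $\theta=2z/\sigma^2$. Under $\PP_s$, the steps of $W$ have mean $s$ and range $\sigma$, and $s+\theta\sigma^2/8\le z/2$. By Hoeffding's lemma, $\exp(\theta(W_j-jz/2))$ is a supermartingale. On $\mc E_s\cap\{W_\tau>z\tau\}$, its value at $\tau$ is at least $e^{\theta h_s/2}=e^{z/(4s)}$. This event therefore has probability at most $e^{-z/(4s)}$, and
\[
\E_s[(W_\tau/\tau)^2\one_{\mc E_s}]\le16s^2+\int_0^\infty2ze^{-z/(4s)}\,dz=48s^2 .
\]
For a stopping rule, $D=\delta+W_\tau/\tau$, so $\E_s[D^2\one_{\mc E_s}]\le64s^2$. Now \eqref{eq:scale} and Markov's inequality give $N\ge\sigma^2/(320\cdot64s^2)$. This proves (b).

\medskip\noindent\textbf{Step 5: part (c).}
Put $v=K\sigma^2/N$. Let $I\ge0$ be the number of scales $s=6\delta\cdot2^j$, $j\ge0$, with $s\le\min\{a,\sigma/4,\sqrt v\}$. At each of them, $\E_sD^2\le2(\delta+s)^2+2v\le5v$. The levels $h_s$ form a geometric sequence of ratio $1/2$, so $\sum_sh_s^2\one\{W^*>h_s\}\le\frac43(W^*)^2$. Summing \eqref{eq:scale} gives
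\[
I\,\frac{\sigma^4}{1600v}\le\frac43\sigma^2N,\qquad\text{so}\qquad I\le2200K .
\]
Thus $\min\{a,\sigma/4,\sqrt v\}\le\Gamma\delta$, where $\Gamma=6\cdot2^{2200K}$. If $a\le\Gamma\delta$, then (c) follows from (a). Assume $a>\Gamma\delta$. Then $\sigma/4\le\Gamma\delta$ or $\sqrt v\le\Gamma\delta$, and in either case
\begin{equation}\label{eq:varterm}
\sigma^2/\delta^2\le16\Gamma^2N .
\end{equation}

Next let $b_*=\max\{8N\delta,\sigma^2/\delta,\sigma\}$. By \eqref{eq:varterm}, $b_*\le16\Gamma^2N\delta$. Let $I'\ge0$ be the number of $j\ge0$ with $b_j=2^{-j}B\ge b_*$. For these $j$, the pair $b_j$ and $p_j=\sigma^2/b_j^2$ satisfies \eqref{eq:member}. Moreover $2\varepsilon_0\le p_jb_j/8$ and $2\delta p_jN\le p_jb_j/4$. Substituting $D\le2\delta+|y-u|$ in \eqref{eq:outlier} gives
\[
\E_\circ\big[|y-u|\min\{1,p_j\tau\}\big]\ge p_jb_j/2=\sigma\sqrt{p_j}/2 .
\]
Divide by $\sqrt{p_j}$ and sum over $j$. Since $\sqrt{p_j}$ doubles with $j$, we have $\sum_j\min\{p_j^{-1/2},p_j^{1/2}\tau\}\le4\sqrt\tau$. Hence
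\[
I'\sigma/2\le4\E_\circ\big[|y-u|\sqrt\tau\big]\le4\sqrt{vN}=4\sigma\sqrt K .
\]
It follows that $B\le2^{I'}b_*\le2^{8\sqrt K}\cdot16\Gamma^2N\delta$. Together with \eqref{eq:varterm} and $N\ge1$, this proves (c).\qed

\subsection{Proof of Example~\ref{ex:greedy}}

With probability $4/5$, the first sample is $\xi=1$. The client then stops at once with $Y\in[\frac34,\frac54]$. In every other case $Y\ge-\frac52$. So at every starting point, $\E Y\ge\frac35-\frac12=\frac1{10}$.

If $\tau>j$, the mean of the first $j$ noise samples exceeds $9/4$ in absolute value. By Hoeffding's inequality this has probability at most $2e^{-j/3}$. Thus $\tau$ is finite and $\E\tau^2$ is bounded.

By \eqref{eq:server}, $x_t\le-2-\eta t/10+R_t$, where $R_t$ is a mean-zero martingale whose increments have variance at most $\eta^2V$. For $t\ge1$, Chebyshev's inequality gives
\[
\PP(x_t>-1)\le\frac{\eta^2Vt}{(1+\eta t/10)^2}\le\frac52\eta V\le\frac12 .
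\]
Since $x_0=-2$ and $|F'|=1/4$ on $(-\infty,-1]$, we get $\E|F'(x_t)|^2\ge1/32$ for all $t$. Finally, $R_t/t\to0$ a.s., so $x_t\to-\infty$ and $F(x_t)\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:rule}}

We use $1.28^k\ge(k+1)/2$, which can be checked for $k\le3$ and then follows by induction. It implies
\begin{equation}\label{eq:num}
\exp(-9\cdot1.28^k)\le64^{-(k+1)}\qquad(k\ge0).
\end{equation}

\begin{lemma}\label{lem:table}
For any $\ell_1,\ell_2,\ldots\in\{1,\dots,n\}$, any $k\ge0$ and any $0\le s\le J_k$,
\begin{equation}\label{eq:inv}
0\le A_k(s)\le1,\qquad \lambda_{k+1}A_k(s)\le H_k(s)\le\lambda_0A_k(s),
\end{equation}
\begin{equation}\label{eq:balance}
\hat A_k(s)-A_k(s)=\tau_k(s)\big(\hat H_k(s)-H_k(s)\big).
\end{equation}
If $s$ is admissible at $k$, then also $16^{-(k+1)}\le A_k(s)\le\frac29\hat A_k(s)$.
\end{lemma}

\begin{proof}
We use induction on $k$. We have $0\le\hat A_k\le1$ and $\lambda_k\hat A_k\le\hat H_k\le\lambda_0\hat A_k$. This holds by definition for $k=0$, and by averaging \eqref{eq:inv} at level $k-1$ otherwise. This settles inadmissible $s$, for which both sides of \eqref{eq:balance} vanish.

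Let $s$ be admissible. Since $f_k\le1/16$,
\begin{equation}\label{eq:length}
\tfrac{15}{16}2^k\nu\le\tau_k(s)\le2^k\nu .
\end{equation}
So $q=\tau_k(s)\lambda_k$ lies in $[\frac78,\frac{15}{16}]$, and the denominator $1-q/2$ in \eqref{eq:table} lies in $(0,\frac9{16}]$. Identity \eqref{eq:balance} is a rearrangement of \eqref{eq:table}. Also,
\[
A_k(s)\le\frac{1-q}{1-q/2}\hat A_k(s)\le\frac29\hat A_k(s).
\]

It remains to bound the numerator in \eqref{eq:table} from below. For $k=0$ it equals $1-q\ge1/16$. For $k\ge1$ it is at least the average of $A_{k-1}(s')-2^k\nu H_{k-1}(s')$ under the weights in \eqref{eq:hat}. If $s'$ is admissible at $k-1$, this quantity equals $A_{k-1}(s')/16\ge16^{-(k+1)}$. Otherwise it is at least $-2^k\nu\lambda_0\ge-2^k$.

Under these weights, $s'$ counts how many of $s$ positions, drawn without replacement from $J_k$ positions, fall in the first half. To be inadmissible, it must exceed its mean $s/2$ by at least
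\[
\Delta=(f_{k-1}-f_k)J_k/2=\tfrac3{512}(4/5)^kJ_k .
\]
This is impossible if $s=0$. For $1\le s\le J_k/16$, Hoeffding's inequality for sampling without replacement \cite[Section~6]{hoeffding} bounds its probability by $\exp(-2\Delta^2/s)\le\exp(-9\cdot1.28^k)$. By \eqref{eq:num}, the numerator is at least
\[
16^{-(k+1)}-(2^k+1)64^{-(k+1)}\ge\tfrac34\,16^{-(k+1)} .
\]
Dividing by the denominator gives $A_k(s)\ge16^{-(k+1)}$ for every $k\ge0$. Now \eqref{eq:inv} follows from $H_k(s)=\lambda_{k+1}A_k(s)$.
\end{proof}

For the analysis, let the gradients and segments continue after the client stops, so that $s_k$ is defined for all $k$. Abbreviate $\tau_k=\tau_k(s_k)$, $A_k=A_k(s_k)$, and so on. Implement the stopping decisions with independent uniform variables $V_k$ on $[0,1]$: at an admissible checkpoint, the client continues if and only if $V_k\le A_k/\hat A_k$. Let $\kappa$ be the checkpoint at which it stops.

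\medskip\noindent\textbf{Part (a).}
In both settings, each gradient has a conditional mean of norm at most $a$, and conditional variance at most $\sigma^2$. An alarm requires the martingale part of $\bS_\ell$ to exceed $n\delta/2$ in norm. By Doob's inequality, each segment raises an alarm with conditional probability at most $4\sigma^2/(n\delta^2)\le1/64$. The Azuma--Hoeffding inequality and \eqref{eq:num} give
\[
\PP(s_k>f_kJ_k)\le\exp\big(-2J_k(f_k-\tfrac1{64})^2\big)=\exp(-36\cdot1.28^k)\le64^{-(k+1)} .
\]
Passing an admissible checkpoint $j$ requires $V_j\le2/9$. Splitting according to the last inadmissible checkpoint up to $k$, if there is one, we get
\begin{equation}\label{eq:tail}
\PP(\kappa>k)\le(2/9)^{k+1}+\sum_{j=0}^k64^{-(j+1)}(2/9)^{k-j}\le\tfrac14(2/9)^k .
\end{equation}
Hence
\[
\E2^\kappa=1+\sum_k2^k\PP(\kappa>k)\le\tfrac32,\qquad \E4^\kappa=1+3\sum_k4^k\PP(\kappa>k)\le8 .
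\]
Since $\tau\le2^\kappa\nu$, the moment bounds follow. The tables up to checkpoint $\kappa$ take $\mc O(J_\kappa^2)$ arithmetic operations, which is $\mc O(1)$ in expectation. The test \eqref{eq:alarm} takes $\mc O(d)$ operations per step.

Every gradient has norm at most $a+B$. So a segment of length $\ell$ has a sum of norm at most $a\ell+\frac34n\delta$ if it is quiet, and at most $a\ell+\frac34n\delta+B$ otherwise. At an admissible checkpoint, $B\le n\delta$ and \eqref{eq:length} give
\[
\Big\|\sum_{j\le\tau_k}\g_j\Big\|\le a\tau_k+\big(\tfrac34+\tfrac1{16}\big)J_kn\delta\le(a+\delta)\tau_k .
\]
Thus $\|\Y\|\le r$. Finally, $\tau\ge\frac{15}{16}\nu$, so optional stopping gives, in both settings,
\begin{equation}\label{eq:var}
\E\Big\|\frac1\tau\sum_{j\le\tau}\big(\g_j-\E[\g_j\mid\text{past}]\big)\Big\|^2\le\frac{\sigma^2\E\tau}{(15\nu/16)^2}\le\frac{2\sigma^2}\nu .
\end{equation}

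\medskip\noindent\textbf{Part (b).}
The mean squared error bound is \eqref{eq:var}. We prove that the bias is zero.

The segments are now i.i.d. Split the first $J_k$ segments into two lists, the alarm segments and the quiet segments, each kept in its original order. Let $\mc G_k$ be the $\sigma$-field generated by the two lists. It records the contents of the segments but not how the lists interleave. The quantities $s_k,\tau_k,A_k,H_k,\hat A_k,\hat H_k$ and
\[
\M_k=\sum_{j\le\tau_k}(\g_j-\bmu)
\]
are $\mc G_k$-measurable.

All alarm patterns with the same count have the same probability, and they induce the same conditional law of the two lists. Given $\mc G_k$, the interleaving is therefore uniform, and $s_{k-1}$ has the hypergeometric law in \eqref{eq:hat}. The alarms in the first half are the first $s_{k-1}$ entries of the alarm list. With the conventions $A_{-1}=1$ and $H_{-1}=\lambda_0$, this shows
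\begin{equation}\label{eq:reverse}
\E[A_{k-1}\mid\mc G_k]=\hat A_k,\qquad \E[H_{k-1}\mid\mc G_k]=\hat H_k .
\end{equation}

We claim that $\PP(\kappa\ge k\mid\mc G_k)=\hat A_k$ and $\PP(\kappa>k\mid\mc G_k)=A_k$. The first identity is trivial for $k=0$. At every $k$ it implies the second, by the definition of the algorithm. Suppose the second holds at $k-1$. The segments after checkpoint $k-1$ are independent of the pair $(\mc G_{k-1},\one\{\kappa>k-1\})$, and together with $\mc G_{k-1}$ they determine $\mc G_k$. The tower property and \eqref{eq:reverse} give $\PP(\kappa\ge k\mid\mc G_k)=\E[A_{k-1}\mid\mc G_k]=\hat A_k$. This proves the claim.

By the claim and \eqref{eq:balance}, $\PP(\kappa=k\mid\mc G_k)=\tau_k(\hat H_k-H_k)$. Put $\M_{-1}=\mathbf 0$. The increment $\M_k-\M_{k-1}$ is independent of $H_{k-1}$, and has mean zero by Wald's identity. Using \eqref{eq:reverse},
\[
\E\Big[\one\{\kappa=k\}\frac{\M_k}{\tau_k}\Big]=\E[(\hat H_k-H_k)\M_k]=\E[(H_{k-1}-H_k)\M_k]=\E[H_{k-1}\M_{k-1}]-\E[H_k\M_k].
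\]
Sum over the checkpoints up to $k$. By \eqref{eq:inv} and $\|\M_k\|\le2^k\nu B$,
\[
\big\|\E[\one\{\kappa\le k\}(\Y-\bmu)]\big\|=\|\E[H_k\M_k]\|\le\lambda_02^k\nu B\,\E A_k\le2^kB\,\PP(\kappa>k).
\]
The right-hand side tends to zero by \eqref{eq:tail}. Since $\|\Y-\bmu\|\le B$, dominated convergence gives $\E\Y=\bmu$.

\medskip\noindent\textbf{Part (c).}
The gradient $\g_j$ is evaluated within distance $\eta\bar Gj$ of $\x$, so its conditional mean is within $L\eta\bar Gj$ of $\bmu$. With \eqref{eq:var} and $\E\tau^2\le8\nu^2$, this gives the mean squared error bound.

For the bias, let $\g'_j=\nabla F_i(\x,\xi_j)$. These vectors are i.i.d.\ with law in $\mc P$, and $\|\g_j-\g'_j\|\le L\eta\bar Gj$. Run the algorithm on $(\g'_j)$ with the same thresholds $U$ and the same variables $V_k$, and mark this run with primes. The two runs make the same decisions as long as their segments have the same lengths and alarm indicators.

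Condition on the whole sequence $(\xi_j)$ and on all thresholds and decisions before segment $p$. Suppose that the runs have agreed so far and have not stopped. The steps of segment $p$ have indices at most $pn$, so the partial sums of the two runs in that segment differ by at most $L\eta\bar Gpn^2$. The fresh threshold $Un\delta$ is uniform on an interval of length $n\delta/4$. A union bound over the $n$ tests \eqref{eq:alarm} shows that the runs disagree in this segment with probability at most $4L\eta\bar Gpn^2/\delta$. Therefore
\[
\PP(\text{the runs disagree})\le\frac{4L\eta\bar Gn^2}{\delta}\sum_{p\ge1}p\,\PP(J_{\kappa'}\ge p)\le\frac{4L\eta\bar Gn^2}{\delta}\E J_{\kappa'}^2\le\frac{32L\eta\bar G\nu^2}{\delta}.
\]
If they agree, then $\|\Y-\Y'\|\le L\eta\bar G\tau'$. In any case $\|\Y-\Y'\|\le2r$. Since $\E\Y'=\bmu$ by (b),
\[
\|\E\Y-\bmu\|\le\tfrac32L\eta\bar G\nu+64L\eta\bar G\nu^2r/\delta\le66L\eta\bar G\nu^2r/\delta .
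\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:conv} and Corollary~\ref{cor:rate}}

The power constraints hold by Theorem~\ref{thm:rule}(a). Write $\E_t$ for expectation given $\x_t$. Let $\bar\Y_t=\sum_i\alpha_i\E_t\Y^i_t$, and let $v_i$ be the mean squared error bound of Theorem~\ref{thm:rule}(c) for client $i$. The clients and the channel noise are conditionally independent. By $L$-smoothness and $\eta L\le1$,
\begin{align*}
\E_tF(\x_{t+1})-F(\x_t)&\le-\eta\langle\nabla F(\x_t),\bar\Y_t\rangle+\frac{L\eta^2}2\Big(\|\bar\Y_t\|^2+\sum_i\alpha_i^2v_i\Big)+\frac{Ld\sigma_c^2}{2\beta^2}\\
&\le-\frac\eta2\|\nabla F(\x_t)\|^2+\frac\eta2\|\bar\Y_t-\nabla F(\x_t)\|^2+\frac{L\eta^2}2\sum_i\alpha_i^2v_i+\frac{Ld\sigma_c^2}{2\beta^2}.
\end{align*}
Put $Q=L^2\eta^2\bar G^2\sum_i\alpha_ir_i^2\nu_i^4/\delta_i^2$. Theorem~\ref{thm:rule}(c) and Jensen's inequality give
\[
\|\bar\Y_t-\nabla F(\x_t)\|^2\le66^2Q,\qquad L\eta\sum_i\alpha_i^2v_i\le4L\eta\sigma^2\sum_i\frac{\alpha_i^2}{\nu_i}+16Q .
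\]
Taking expectations, summing over $t<T$ and dividing by $\eta T/2$ proves the theorem.

For the corollary, take $n=\lfloor N/(3\cdot2^{12})\rfloor$ and $\delta=23\sigma/\sqrt n+2B/n$. Then $256\sigma^2/\delta^2+B/\delta\le n$, $\E\tau\le N$ and $\nu=\Theta(N)$. Substituting $r=a+\delta$, $\beta=m\sqrt P/(\eta r)$ and $\eta=\sqrt{m/T}$ gives the stated rate.\qed

\begin{thebibliography}{99}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{yang} H.~Yang, P.~Qiu, J.~Liu, and A.~Yener, ``Over-the-air federated learning with joint adaptive computation and power control,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{sery} T.~Sery, N.~Shlezinger, K.~Cohen, and Y.~C. Eldar, ``Over-the-air federated learning from heterogeneous data,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.
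\bibitem{jha} S.~K. Jha, P.~Mayekar, and H.~Tyagi, ``Fundamental limits of over-the-air optimization: Are analog schemes optimal?'' arXiv:2109.05222, 2021.
\bibitem{koloskova} A.~Koloskova, H.~Hendrikx, and S.~U. Stich, ``Revisiting gradient clipping: Stochastic bias and tight convergence guarantees,'' in \emph{Proc. ICML}, 2023.
\bibitem{uclip} B.~Elesedy and M.~Hutter, ``U-Clip: On-average unbiased stochastic gradient clipping,'' arXiv preprint, 2023.
\bibitem{airgc} J.~Jang, H.~Lyu, and H.~J. Yang, ``AirGC-CD: Gaussian-circulant precoding for exactly debiasable PAPR reduction in over-the-air federated learning,'' arXiv:2609.23084, 2026.
\bibitem{fednova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{xiao} K.~Xiao, Q.~Wang, and C.~Anagnostopoulos, ``Local epochs as optimal stopping: Theory and evidence in federated learning,'' arXiv:2610.21832, 2026.
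\bibitem{whitehead} J.~Whitehead, ``On the bias of maximum likelihood estimation following a sequential test,'' \emph{Biometrika}, vol.~73, 1986.
\bibitem{shin} J.~Shin, A.~Ramdas, and A.~Rinaldo, ``Are sample means in multi-armed bandits positively or negatively biased?'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{keane} M.~S. Keane and G.~L. O'Brien, ``A Bernoulli factory,'' \emph{ACM Trans. Model. Comput. Simul.}, vol.~4, 1994.
\bibitem{nacu} \c{S}.~Nacu and Y.~Peres, ``Fast simulation of new coins from old,'' \emph{Ann. Appl. Probab.}, vol.~15, 2005.
\bibitem{huber} M.~Huber, ``Nearly optimal Bernoulli factories for linear functions,'' \emph{Combin. Probab. Comput.}, vol.~25, 2016.
\bibitem{koskela} J.~Koskela, T.~Karvonen, K.~{\L}atuszy\'nski, and D.~Span\`o, ``A debiased Bernoulli factory and unbiased estimation of a probability,'' arXiv:2510.01941.
\bibitem{paesleme} R.~Paes Leme and R.~Niazadeh, ``Combinatorial Bernoulli factories with polynomially many coins,'' arXiv:2611.17223, 2026.
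\bibitem{latuszynski} K.~{\L}atuszy\'nski, I.~Kosmidis, O.~Papaspiliopoulos, and G.~O. Roberts, ``Simulating events of unknown probabilities via reverse time martingales,'' \emph{Random Struct. Algorithms}, vol.~38, 2011.
\bibitem{jacob} P.~E. Jacob and A.~H. Thiery, ``On nonnegative unbiased estimators,'' \emph{Ann. Statist.}, vol.~43, 2015.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\end{thebibliography}

\end{document}
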